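# Augmented $l_1$ Minimization with Weibull Matrices: A Short Proof by Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract** - Li and Zhang showed that the augmented $l_1$ model with parameter $\alpha\ge 8\|\mathbf x^0\|_\infty$ stably recovers a signal $\mathbf x^0\in\mathbb R^n$ from order $k\ln(n/k)$ noisy measurements. Here $k\le n/2$ is the sparsity level, and the matrix has independent symmetric Weibull entries of exponent $r\ge1$. This note gives a short, self-contained proof of their theorems, with smaller error constants. Following Makovoz's argument for $n$-widths, we test the matrix only at the integer points of one $l_1$ ball and reach every other vector by rounding. The only probability inequalities applied to the matrix are Markov's inequality and a union bound.

**Index Terms** - Compressed sensing, augmented $l_1$ model, robust null space property, Weibull random variable, integer points

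## 1. Introduction

The aim of compressed sensing is to recover a nearly sparse vector $\mathbf x^0\in\mathbb R^n$ from data $\mathbf y=A\mathbf x^0+\zeta$, where $A\in\mathbb R^{m\times n}$ has few rows and $\zeta$ is noise. The distance from $\mathbf x^0$ to the vectors with at most $k$ nonzero entries is written

$$\sigma_k(\mathbf x^0)=\min_{\|\mathbf z\|_0\le k}\|\mathbf x^0-\mathbf z\|_1 .$$

For $\alpha>0$, the augmented $l_1$ model is

$$\min_{\mathbf x}\ \|\mathbf x\|_1+\frac1\alpha\|\mathbf x\|_2^2\quad\text{subject to}\quad\|\mathbf y-A\mathbf x\|_p\le\varepsilon. \tag{1.1}$$

Its noiseless form is the problem solved by the linearized Bregman iteration [3]. The quadratic term is often given the weight $1/(2\alpha)$. This amounts to doubling $\alpha$, so the results below cover both conventions. Lai and Yin [8] proved that the model is stable under a restricted isometry condition on $A$.

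We call $A$ a *Weibull matrix* with exponent $r\ge1$ if $a_{i,j}=\xi_{i,j}/\sqrt m$, where the $\xi_{i,j}$ are independent copies of a symmetric variable $\xi$ with

$$\Pr(|\xi|\ge t)=\exp\Big(-\big(\sqrt{\Gamma(1+2/r)}\;t\big)^r\Big),\qquad t\ge0.$$

The variance of $\xi$ is one, and $r=\infty$ stands for random signs. For $r=1$, the restricted isometry property in general requires order $k\ln^2(n/k)$ rows [1]. Li and Zhang [10] nevertheless obtained stability of (1.1) with order $k\ln(n/k)$ rows. They took a robust null space property from Foucart [5] and an inequality for the error vector from [8], and then estimated the error block by block.

The main difficulty lies in the null space property. Foucart derives it from the modified restricted isometry property of [6], which rests on concentration and covering arguments. The most direct earlier proof that we know is the small-ball proof of Dirksen, Lecué and Rauhut [4]; see also [9]. It combines a lower bound for empirical processes, a convex hull lemma proved by splitting into blocks, moment estimates for sums, and a bound on order statistics. These methods also apply to other distributions, which we do not consider.

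The proof below needs none of these tools. It uses a crude two-sided estimate on finitely many integer vectors, followed by one rounding step. The rounding idea is due to Makovoz, who used it for rotation-invariant random vectors in his proof of the Kashin–Garnaev–Gluskin bound on widths [12], [11, Chapter 14]. Our contribution is to observe that it gives the noise-robust inequality for Weibull matrices directly, and that this inequality yields both error bounds without any splitting into blocks.

Throughout, $1\le k\le n/2$ and

$$m\ge 10^6\,k\ln(en/k). \tag{1.2}$$

We prove the two theorems of [10] in the following form.

**Theorem 1.1.** Let $p=2$, and let $A$ be a Weibull matrix with exponent $1\le r\le\infty$ whose size satisfies (1.2). With probability at least $1-2\exp(-m/100)$, the following holds simultaneously for all $\mathbf x^0\in\mathbb R^n$, all $\mathbf y=A\mathbf x^0+\zeta$ with $\|\zeta\|_2\le\varepsilon$, and all positive $\alpha\ge8\|\mathbf x^0\|_\infty$. The solution $\mathbf x^*$ of (1.1) obeys

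$$\|\mathbf x^*-\mathbf x^0\|_1\le30\sqrt k\,\varepsilon+3\sigma_k(\mathbf x^0)$$

and

$$\|\mathbf x^*-\mathbf x^0\|_2\le14\,\varepsilon+\frac{\sigma_k(\mathbf x^0)}{3\sqrt k}.$$

**Theorem 1.2.** Let $p=1$, and let $A$ be as in Theorem 1.1. With probability at least $1-2\exp(-m/100)$, the following holds simultaneously for all $\mathbf x^0\in\mathbb R^n$, all $\mathbf y=A\mathbf x^0+\zeta$ with $\|\zeta\|_1\le\varepsilon$, and all positive $\alpha\ge8\|\mathbf x^0\|_\infty$. The solution $\mathbf x^*$ of (1.1) obeys

$$\|\mathbf x^*-\mathbf x^0\|_1\le30\sqrt{k/m}\;\varepsilon+3\sigma_k(\mathbf x^0)\le30\,\varepsilon+3\sigma_k(\mathbf x^0).$$

**Remark 1.3.** These statements contain those of [10].

- With the parameters $\rho=1/3$ and $\tau=4.5$ of that paper, its error constants satisfy $C_3\ge94.5$, $C_4\ge15$, $C_5\ge54$ and $C_6\ge6$. The constants above are smaller.
- Since $\ln(en/k)\le2.5\ln(n/k)$ for $k\le n/2$, condition (1.2) has the same order $k\ln(n/k)$. The factor in this condition is unspecified in [10], and we have not tried to reduce ours.
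- The restriction $k\le n/2$ is unavoidable when $m<n$, because otherwise two distinct $k$-sparse vectors have the same measurements.

## 2. Robust Null Space Property

Define the seminorm

$$\|\mathbf x\|_A=\frac{\|A\mathbf x\|_1}{\sqrt m}.$$

We shall establish the robust null space property in the form

$$\|\mathbf h\|_2\le5\|\mathbf h\|_A+\frac{\|\mathbf h\|_1}{9\sqrt k}\qquad\text{for all }\mathbf h\in\mathbb R^n. \tag{2.1}$$

The left side involves the whole vector, as in the width properties of [7] and [2]. This is what makes blocks unnecessary. Put

$$N=10^4k,\qquad\Lambda=\{\mathbf z\in\mathbb Z^n:\|\mathbf z\|_1\le N\}.$$

**Lemma 2.1.** Let $A$ be a Weibull matrix with exponent $1\le r\le\infty$, and assume (1.2). With probability at least $1-2\exp(-m/100)$,

$$\tfrac15\|\mathbf z\|_2\le\|\mathbf z\|_A\le2\|\mathbf z\|_2\qquad\text{for all }\mathbf z\in\Lambda. \tag{2.2}$$

*Proof.* Let $s=2/r\in[0,2]$. The variable $\xi^2$ is distributed as $W^s/\Gamma(1+s)$, where $W$ is standard exponential. Hence, for integers $l\ge1$,

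$$\mathbb E\xi^{2l}=\frac{\Gamma(1+ls)}{\Gamma(1+s)^l}\le\frac{(2l)!}{2^l}.$$

Indeed, equality holds at $s=2$. The quotient is nondecreasing in $s$, since its logarithmic derivative is $l\psi(1+ls)-l\psi(1+s)$ and $\psi=\Gamma'/\Gamma$ is increasing. In particular $\mathbb E\xi^4\le6$, and summing the exponential series gives $\mathbb Ee^{t\xi}\le(1-t^2/2)^{-1}$ for $|t|\le1$.

Fix $\mathbf z\in\mathbb R^n$ with $\|\mathbf z\|_2=1$. Then $\|\mathbf z\|_A=\frac1m\sum_{i=1}^m|X_i|$, where the $X_i=\sum_jz_j\xi_{i,j}$ are independent copies of a symmetric variable $X$ with $\mathbb EX^2=1$. Using $\prod_j(1-b_j)\ge1-\sum_jb_j$ for $b_j\in[0,1]$, we get

$$\mathbb Ee^{|X|}\le2\,\mathbb Ee^X\le2\prod_j\big(1-z_j^2/2\big)^{-1}\le4 .$$

Also $\mathbb EX^4\le6\sum_jz_j^4+3\sum_{j\ne j'}z_j^2z_{j'}^2\le6$. Hölder's inequality $1=\mathbb EX^2\le(\mathbb E|X|)^{2/3}(\mathbb EX^4)^{1/3}$ then gives $\mathbb E|X|\ge2/5$. Since $e^{-t}\le1-t+t^2/2$ for $t\ge0$,

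$$\mathbb Ee^{-|X|/5}\le1-\tfrac2{25}+\tfrac1{50}\le e^{-3/50}.$$

Markov's inequality, applied to $\exp(\sum_i|X_i|)$ and to $\exp(-\sum_i|X_i|/5)$, yields

$$\Pr(\|\mathbf z\|_A>2)\le(4e^{-2})^m\le e^{-m/50},\qquad\Pr(\|\mathbf z\|_A<\tfrac15)\le\big(e^{1/25}e^{-3/50}\big)^m=e^{-m/50}.$$

By homogeneity, each point of $\Lambda$ violates (2.2) with probability at most $2e^{-m/50}$.

A point of $\Lambda$ is determined by the positive and negative parts of its coordinates. These are $2n$ nonnegative integers with sum at most $N$. Therefore, by $k\le n/2$ and (1.2),

$$|\Lambda|\le\binom{2n+N}{N}\le\Big(e\Big(1+\frac{2n}N\Big)\Big)^N\le\Big(\frac{en}k\Big)^N\le e^{m/100}.$$

The union bound finishes the proof. ∎

The next step is deterministic. It is Makovoz's rounding argument, applied to all vectors rather than only to the kernel of $A$.

**Lemma 2.2.** Every matrix that satisfies (2.2) also satisfies (2.1).

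*Proof.* By homogeneity we may assume $\|\mathbf h\|_1=N$. Round each coordinate of $\mathbf h$ toward zero. This gives $\mathbf h=\mathbf u+\mathbf v$, with $\mathbf u\in\Lambda$ and $\mathbf v$ in the polytope

$$P=\{\mathbf w\in\mathbb R^n:\|\mathbf w\|_\infty\le1,\ \|\mathbf w\|_1\le N\}.$$

The lower bound in (2.2) and the triangle inequality give

$$\|\mathbf h\|_2\le5\|\mathbf u\|_A+\|\mathbf v\|_2\le5\|\mathbf h\|_A+\big(5\|\mathbf v\|_A+\|\mathbf v\|_2\big). \tag{2.3}$$

The vertices of $P$ are integer points. Indeed, if a point of $P$ has two noninteger coordinates, a small amount of absolute value can be transferred between them in either direction. If it has exactly one, its $l_1$ norm is not an integer and so is less than $N$, and that coordinate can move in either direction. In neither case is the point a vertex.

Thus each vertex $\mathbf w$ lies in $\Lambda$ and has $\|\mathbf w\|_2^2=\|\mathbf w\|_1\le N$. By the upper bound in (2.2), the convex function $5\|\cdot\|_A+\|\cdot\|_2$ is at most $11\sqrt N$ at the vertices, and hence on all of $P$. The bracket in (2.3) is therefore at most

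$$11\sqrt N=\frac{11\|\mathbf h\|_1}{100\sqrt k}\le\frac{\|\mathbf h\|_1}{9\sqrt k}.\qquad∎$$

It remains to use the minimality of $\mathbf x^*$. The following is a variant of [8, Lemma 1], proved one coordinate at a time.

**Proposition 2.3.** Suppose that $\mathbf x^0$ is feasible for (1.1) and that $\alpha\ge8\|\mathbf x^0\|_\infty$. Then $\mathbf h=\mathbf x^*-\mathbf x^0$ satisfies

$$\|\mathbf h\|_1\le\tfrac94\big(\sqrt k\,\|\mathbf h\|_2+\sigma_k(\mathbf x^0)\big). \tag{2.4}$$

*Proof.* Let $f(t)=|t|+t^2/\alpha$. For $|t|\le\alpha/8$ and any real $d$, we have both

$$f(t+d)-f(t)\ge-|d|+\frac{2td}\alpha\ge-\tfrac54|d|$$

and

$$f(t+d)-f(t)\ge|d|-2|t|-\frac{t^2}\alpha\ge|d|-\tfrac94|t|.$$

Let $T$ index $k$ coordinates of $\mathbf x^0$ of largest magnitude. Take $t=x_j^0$ and $d=h_j$, and use the first bound for $j\in T$ and the second for $j\notin T$. Since $\mathbf x^*$ is a minimizer,

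$$0\ge\sum_j\big(f(x_j^*)-f(x_j^0)\big)\ge\|\mathbf h\|_1-\tfrac94\sum_{j\in T}|h_j|-\tfrac94\sigma_k(\mathbf x^0).$$

Finally, $\sum_{j\in T}|h_j|\le\sqrt k\,\|\mathbf h\|_2$. ∎

**Proof of Theorem 1.1.** By Lemmas 2.1 and 2.2, inequality (2.1) holds on an event of probability at least $1-2\exp(-m/100)$, and this event depends only on $A$. Let $\mathbf h=\mathbf x^*-\mathbf x^0$. Inserting (2.1) into (2.4) gives

$$\|\mathbf h\|_1\le\tfrac{45}4\sqrt k\,\|\mathbf h\|_A+\tfrac14\|\mathbf h\|_1+\tfrac94\sigma_k(\mathbf x^0),$$

that is,

$$\|\mathbf h\|_1\le15\sqrt k\,\|\mathbf h\|_A+3\sigma_k(\mathbf x^0). \tag{2.5}$$

Substituting this back into (2.1) gives

$$\|\mathbf h\|_2\le7\|\mathbf h\|_A+\frac{\sigma_k(\mathbf x^0)}{3\sqrt k}. \tag{2.6}$$

Both $\mathbf x^*$ and $\mathbf x^0$ are feasible, so $\|\mathbf h\|_A\le\|A\mathbf h\|_2\le2\varepsilon$. The two bounds now follow from (2.5) and (2.6). ∎

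**Proof of Theorem 1.2.** The derivation of (2.5) did not use the value of $p$. For $p=1$, feasibility gives $\|\mathbf h\|_A\le2\varepsilon/\sqrt m$. The result follows from (2.5) and $k\le m$. ∎
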